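# Exploration-Free Contextual Bandits under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastani, Bayati and Khosravi showed that a two-armed linear contextual bandit can be solved without exploration when the contexts satisfy covariate diversity. Their arm parameters are fixed. We ask what the same greedy algorithm does when the parameters change arbitrarily from round to round, a setting in which one expects to need both exploration and randomization. We prove that, for symmetric contexts and Gaussian noise, the unmodified greedy algorithm has regret $O(\sqrt{dT})$ against the best fixed policy, up to an additive logarithmic term. This is the minimax rate. For general contexts and nondegenerate noise, its worst-case regret is sublinear *if and only if* every half-space through the origin carries half of the second-moment matrix of the contexts. We call this condition *covariate balance*. Balance guarantees regret $O(T^{3/4})$, and we exhibit balanced contexts for which the regret exceeds $\sqrt T$ by a power of $T$. Finally, we give a reweighted greedy algorithm that has sublinear regret under covariate diversity alone.

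## 1. Introduction

Personalized decisions are rarely made in a stable environment. Standards of care improve during a clinical trial, and the response to an advertisement changes with the season. Such time trends are a well-known objection to adaptive allocation. If one treatment is used mostly early and another mostly late, a comparison of the treatments is partly a comparison of the two periods (Villar et al. 2018).

Bastani et al. (2021) proposed a very simple adaptive rule for settings in which exploration is costly or unethical. Their Greedy Bandit fits a least squares model for each of two arms and gives every individual the arm with the larger predicted reward. They proved that it is rate optimal if the contexts satisfy *covariate diversity* and the arm parameters stay fixed. We ask whether the parameters need to stay fixed at all. Let the reward of arm $i$ in round $t$ be
$$X_t^\top\beta_{i,t}+\varepsilon_{i,t},$$
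where $(\beta_{i,t})$ is an arbitrary bounded sequence. Can the Greedy Bandit still compete with the best fixed policy?

There are two reasons to expect that it cannot. First, its allocation depends on the past, so its estimates may confound arms with periods. Second, it follows the leader, and following the leader has linear regret on oscillating sequences even under full information.

For symmetric contexts, neither objection applies. The greedy rule sends $x$ and $-x$ to opposite arms, while least squares learns the same thing from either. The sign of the context therefore acts as the coin of a randomized trial. In addition, the accumulated estimation error acts as a random perturbation of the leader, and it has the right size to defeat oscillations. Covariate diversity alone does not give these benefits, and we determine exactly which context distributions give sublinear regret.

### 1.1. Related Literature

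*Greedy algorithms.* Guarantees for greedy contextual bandits have been obtained under smoothing (Kannan et al. 2018, Raghavan et al. 2023), approximate symmetry (Oh et al. 2021) and local anti-concentration (Kim and Oh 2024). Slivkins et al. (2025) characterize success and failure for finite reward classes. All of these assume a fixed reward model. Pairing $x$ with $-x$ already appears in Lemma 1 of Bastani et al. (2021), where it bounds an eigenvalue. The idea that greedy data can stand in for data from another design is central to Raghavan et al. (2023).

*Adversarial linear contextual bandits.* Our model and benchmark are those of Neu and Olkhovskaya (2020), with two arms, an oblivious adversary and noisy rewards. For $K$ arms they obtain regret $\tilde O(\sqrt{KdT})$ using a simulator of the context distribution. Without a simulator, polynomial-time algorithms achieve $\tilde O(d^2\sqrt T)$ (Liu et al. 2023) and $\tilde O(\min\{d^2\sqrt T,\sqrt{d^3T\log K}\})$ (van Erven et al. 2025). Kuroki et al. (2024) combine stochastic and adversarial guarantees. These algorithms randomize in order to explore, and they cover far more general problems than ours. In the symmetric two-armed case with Gaussian noise, we obtain the optimal leading term with no exploration, simulator, tuning parameter or logarithmic factor. We borrow from Neu and Olkhovskaya the device of evaluating regret at an independent copy of the context.

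*Perturbed leaders.* Perturbing the leader goes back to Hannan (1957) and Kalai and Vempala (2005). The variants closest to ours use random walks (Devroye et al. 2013) or random subsamples of the past (Li and Tewari 2018). There the learner has full information and adds the perturbation deliberately. Our perturbation is unintended, and its law may depend on past decisions. Martingales with controlled variance can concentrate more than random walks (Gurel-Gurevich et al. 2014), and Theorem 3 exploits an effect of this kind.

### 1.2. Main Contributions and Organization of the Paper

In §2 we introduce covariate balance, which lies strictly between symmetry and covariate diversity. In §3 we prove the following bounds for the unmodified Greedy Bandit.

| Contexts | Worst-case regret | Result |
|---|---|---|
| Symmetric, with Gaussian noise | $O(\sqrt{dT})$ plus a logarithmic term | Theorem 1 |
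| Balanced | $O(T^{3/4})$ | Theorem 2(a) |
| One balanced, asymmetric example | at least $T^{1/2+\eta}$ for some $\eta>0$ | Theorem 3 |
| Not balanced | $\Omega(T)$ | Theorem 2(b) |

Under balance, logarithmic regret also survives any trend shared by the two arms (Proposition 1). In §4 we modify the estimator, keep the decisions greedy, and obtain regret $O(T^{3/4})$ under covariate diversity alone (Theorem 4).

## 2. Problem Formulation

There are two arms and $T$ rounds. The contexts $X_t\in\mathbb R^d$ are i.i.d., and $X$ denotes an independent copy. The parameters $\beta_{i,t}\in\mathbb R^d$ are unknown and chosen in advance. In round $t$ the decision-maker sees $X_t$, selects $\pi_t\in\{1,2\}$, and observes only
$$Y_t=X_t^\top\beta_{\pi_t,t}+\varepsilon_{\pi_t,t}.$$
Let $\mathcal H_t$ be the history after round $t$. Regret is measured against the best fixed map $\pi$ from contexts to arms:
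$$R_T=\sup_\pi\ \mathbb E\sum_{t=1}^T X_t^\top\big(\beta_{\pi(X_t),t}-\beta_{\pi_t,t}\big).$$

Write $\theta_t=\beta_{1,t}-\beta_{2,t}$ and $\Theta_t=\sum_{s\le t}\theta_s$. Let $J_t=1$ if $\pi_t=1$ and $J_t=-1$ otherwise. Both algorithms in this paper maintain an adapted vector $U_t$ and take $J_t$ to be the sign of $X_t^\top U_{t-1}$, breaking ties with a fair coin. With $\operatorname{sgn}0=0$, their regret satisfies
$$2R_T=\mathbb E|X^\top\Theta_T|-\sum_{t=1}^T\mathbb E\big[X^\top\theta_t\operatorname{sgn}(X^\top U_{t-1})\big].\tag{1}$$

### 2.1. Assumptions

The following two assumptions hold throughout.

**Assumption 1 (Boundedness).** The matrix $\Sigma=\mathbb E[XX^\top]$ is positive definite. Almost surely, $X^\top\Sigma^{-1}X\le L$ and $|X^\top\beta_{i,t}|\le B$ for all $i,t$.

Taking expectations shows that $L\ge d$.

**Assumption 2 (Noise).** The triples $(X_t,\varepsilon_{1,t},\varepsilon_{2,t})$ are independent across rounds, and
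$$\mathbb E[\varepsilon_{i,t}\mid X_t]=0,\qquad \mathbb E[\varepsilon_{i,t}^2\mid X_t]\ge\sigma^2>0,\qquad \mathbb E[\varepsilon_{i,t}^4\mid X_t]\le\bar\sigma^4 .$$

By *Gaussian noise* we mean independent $N(0,\sigma^2)$ variables that are independent of the contexts. In that case we take $\bar\sigma=2\sigma$.

For $u\in\mathbb R^d$, define
$$H(u)=\mathbb E\big[XX^\top\operatorname{sgn}(X^\top u)\big],\qquad G_1(u)=\frac{\Sigma+H(u)}2,\qquad G_2(u)=\frac{\Sigma-H(u)}2 .$$
Thus $G_i(U_{t-1})=\mathbb E[X_tX_t^\top\mathbb I\{\pi_t=i\}\mid\mathcal H_{t-1}]$.

**Definition 1.**

- The contexts satisfy *covariate diversity* with constant $\lambda_0>0$ if $\mathbb E[XX^\top\mathbb I\{X^\top u\ge0\}]\succeq\lambda_0I$ for every $u$ (Bastani et al. 2021).
- They satisfy *covariate balance* if $H(u)=0$ for every $u$.
- The instance is *symmetric* if each triple $(X_t,\varepsilon_{1,t},\varepsilon_{2,t})$ has the same law as its negative.

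Symmetry implies balance, and balance implies diversity with $\lambda_0=\lambda_{\min}(\Sigma)/2$. Diversity says that each arm receives some information whatever the current estimates are. Balance says that it always receives the same amount.

**Additional notation.** The symbol $\lesssim$ hides universal constants only. The positive constants $c,C$, and those in $O(\cdot)$, may depend on the context distribution and on $B,\sigma,\bar\sigma$. They do not depend on $T$ or on the parameter sequence.

### 2.2. Examples of Balanced Distributions

Centered truncated Gaussians, uniform distributions on symmetric bodies, and the Gibbs distributions considered by Bastani et al. (2021) are invariant under $x\mapsto-x$. With Gaussian noise they give symmetric instances. They also do so with binary rewards in $\{-1,1\}$ when $B<1$.

The next lemma describes all balanced distributions. It is a form of the classical injectivity of the hemispherical transform on odd measures (see Rubin 1999). Appendix A gives a short proof.

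**Lemma 1.** *Covariate balance holds if and only if the measure $\nu(A)=\mathbb E[\|X\|^2\,\mathbb I\{X\ne0,\ X/\|X\|\in A\}]$ on the unit sphere is invariant under $w\mapsto-w$.*

For example, the uniform distribution on $[-1,2]$ is diverse but not balanced. The distribution
$$\mathbb P(X=2)=1/5,\qquad\mathbb P(X=-1)=4/5\tag{2}$$
is balanced but not symmetric.

## 3. Greedy Bandit

### 3.1. Algorithm

Let $I_{i,t}=\mathbb I\{\pi_t=i\}$, and define
$$V_{i,t}=\sum_{s\le t}I_{i,s}X_sX_s^\top,\qquad \hat\beta_{i,t}=V_{i,t}^{-1}\sum_{s\le t}I_{i,s}X_sY_s,$$
with $\hat\beta_{i,t}=0$ while $V_{i,t}$ is singular. The Greedy Bandit plays an arm that maximizes $X_t^\top\hat\beta_{i,t-1}$. In the notation of §2, it uses
$$U_t=t(\hat\beta_{1,t}-\hat\beta_{2,t}).$$
Its decisions are invariant under invertible linear maps of the contexts. In the analysis we may therefore assume $\Sigma=I$, so that $\|X\|^2\le L$ and $\|\beta_{i,t}\|\le B$.

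### 3.2. Performance of Greedy Bandit with Symmetry

**Theorem 1.** *Suppose that the instance is symmetric.*

*(a) With Gaussian noise, every parameter sequence satisfies*
$$R_T\lesssim\frac{(\sigma+B)^2}{\sigma}\sqrt{dT}+(\sigma+B)L^2\log(2T).$$

*(b) With any noise satisfying Assumption 2, $R_T\le C\sqrt T\log(2T)$.*

The leading term in (a) depends on the context distribution only through $d$.

**Remark 1 (Optimality).** When $\sigma$ and $B$ are comparable, no algorithm improves the leading term, even for fixed parameters. This is the usual testing argument. Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, let $\beta_2=0$, and draw $\beta_1$ uniformly from $\{\pm\Delta\}^d$. Take $\Delta=(\sigma/2)\sqrt{d/T}$, with $T$ large enough that $\Delta\le B$. Flipping one coordinate of $\beta_1$ changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, each decision is wrong with probability at least $1/4$. The average regret is thus at least $\sigma\sqrt{dT}/8$.

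### 3.3. Proof of Theorem 1(a)

**Notation.** Let $m=\bar\sigma+B$ and $\bar\beta_{i,t}=t^{-1}\sum_{s\le t}\beta_{i,s}$. Define
$$D_{i,t}=2V_{i,t}-tI,\qquad Z_{i,t}=2\sum_{s\le t}I_{i,s}X_s(Y_s-X_s^\top\bar\beta_{i,t}),\qquad e_t=\max_i\|\hat\beta_{i,t}-\bar\beta_{i,t}\| .$$
Let $t_0=\lceil144L^2\log(2T)\rceil$. Since $R_T\le2BT$, we may assume $T>t_0$. For $t\ge t_0$, define the event
$$\mathcal A_t=\{\|D_{i,s}\|_F\le s/2\text{ for both }i\text{ and all }t_0\le s\le t\}.$$
On $\mathcal A_t$, the eigenvalues of $V_{i,t}$ lie in $[t/4,3t/4]$, and those of $P_{i,t}=(I+D_{i,t}/t)^{-1}$ lie in $[2/3,2]$. Moreover,
$$t(\hat\beta_{i,t}-\bar\beta_{i,t})=P_{i,t}Z_{i,t}.\tag{3}$$

We work with a stopped version $S$ of $U$. Let $S_{t_0}$ equal $U_{t_0}$ on $\mathcal A_{t_0}$ and $\Theta_{t_0}$ otherwise. For $t>t_0$, let $S_t-S_{t-1}$ equal $U_t-U_{t-1}$ on $\mathcal A_{t-1}$ and $\theta_t$ otherwise. Then $S_t=U_t$ on $\mathcal A_t$. Write
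$$S_t-S_{t-1}=\theta_t+b_t+n_t,\tag{4}$$
where $b_t$ is $\mathcal H_{t-1}$-measurable and $\mathbb E[n_t\mid\mathcal H_{t-1}]=0$. Unless indicated otherwise, sums over $t$ run over $t_0<t\le T$.

**Proof Strategy.** Under balance the bias $b_t$ is small (Lemma 2). The regret then reduces to the time that $X^\top S_t$ spends near zero (Lemma 3). Symmetry lets us compute this time as if the arms had been assigned at random (Lemma 4).

**Lemma 2.** *Under covariate balance:*

*(a) $\mathbb P(\mathcal A_T^c)\le1/T$, and $\mathbb E[e_t^2\,\mathbb I_{\mathcal A_t}]\lesssim dm^2/t$ for $t_0\le t\le T$.*

*(b) $\mathbb E\|b_t\|\lesssim m\big(\sqrt{d/t}+L^2/t\big)$ for $t_0<t\le T$.*

*(c) $\mathbb E\big[(x^\top(S_t-S_{t-1}))^2\big]\lesssim m^2\|x\|^2$ for $t_0<t\le T$ and every $x$.*

*Proof.* (a) By balance, $D_{i,t}$ is a martingale. Its increments have Frobenius norm at most $3L$. A martingale in Euclidean space that starts at zero and has increments of norm at most $a$ satisfies $\mathbb P(\|M_t\|\ge r)\le2e^{-r^2/(2ta^2)}$ (Pinelis 1994, Theorem 3.5). Hence
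$$\mathbb P(\mathcal A_T^c)\le4Te^{-t_0/(72L^2)}\le1/T.$$
Since $\sum_{s\le t}(\beta_{i,s}-\bar\beta_{i,t})=0$, we can write
$$Z_{i,t}=\sum_{s\le t}\Big[(2I_{i,s}X_sX_s^\top-I)(\beta_{i,s}-\bar\beta_{i,t})+2I_{i,s}X_s\varepsilon_{i,s}\Big].\tag{5}$$
For fixed $t$, the summands are martingale differences. Orthogonality of martingale differences gives
$$\mathbb E\|Z_{i,t}\|^2\lesssim tdm^2,\qquad\mathbb E\|D_{i,t}\|_F^2\lesssim tdL,\qquad\mathbb E\|D_{i,t}v\|^2\lesssim tdB^2,\tag{6}$$
where $v$ is any deterministic vector with $|X^\top v|\le2B$ almost surely. The bound on $e_t$ follows from (3).

(b) On $\mathcal A_{t-1}$, the recursive least squares formula gives, with $i=\pi_t$,
$$U_t-U_{t-1}=\hat\beta_{1,t-1}-\hat\beta_{2,t-1}+2J_t\gamma_tP_{i,t-1}X_t\big(Y_t-X_t^\top\hat\beta_{i,t-1}\big).\tag{7}$$
Here $\gamma_t=\frac t{t-1}(1+X_t^\top V_{i,t-1}^{-1}X_t)^{-1}$, so $|\gamma_t-1|\le4L/(t-1)\le1/2$. By balance, the matrix $N_i=\mathbb E[2I_{i,t}\gamma_tX_tX_t^\top\mid\mathcal H_{t-1}]$ satisfies $\|N_i-I\|\lesssim L/t$. Taking conditional expectations in (7),
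$$b_t=\sum_{i=1}^2(-1)^{i-1}(P_{i,t-1}N_i-I)(\beta_{i,t}-\hat\beta_{i,t-1}).$$
Since $P_{i,t-1}-I=-P_{i,t-1}D_{i,t-1}/(t-1)$, we obtain
$$\|b_t\|\lesssim\frac1t\sum_i\Big(\|D_{i,t-1}(\beta_{i,t}-\bar\beta_{i,t-1})\|+\|D_{i,t-1}\|_F\,e_{t-1}+L(B+e_{t-1})\Big).$$
Off $\mathcal A_{t-1}$ we have $b_t=0$. The claim follows from (6), part (a), the Cauchy–Schwarz inequality and $d\le L\le t$.

(c) We have $|X_t^\top(\beta_{i,t}-\hat\beta_{i,t-1})|\le2B+\sqrt L\,e_{t-1}$. By (7), the conditional second moment on $\mathcal A_{t-1}$ is $\lesssim\|x\|^2(m^2+Le_{t-1}^2)$. Now use (a) and $t\ge dL$. Off $\mathcal A_{t-1}$, the increment is $\theta_t$. ∎

Define the increments of the discrete local time of $x^\top S$ at zero by
$$\ell_t(x)=|x^\top S_t|-|x^\top S_{t-1}|-\operatorname{sgn}(x^\top S_{t-1})\,x^\top(S_t-S_{t-1}).$$
For real numbers $s$ and $a$,
$$0\le|s+a|-|s|-a\operatorname{sgn}s\le2|a|\,\mathbb I\{|s|\le|a|\}.\tag{8}$$

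**Lemma 3.** *Consider any algorithm of the form described in §2. Let $S$ be an adapted, square-integrable process that satisfies (4) and $\mathbb P(S_t\ne U_t)\le1/T$ for $t_0\le t\le T$. Then*
$$\Big|2R_T-\sum_t\mathbb E\,\ell_t(X)\Big|\lesssim B(t_0+1)+\mathbb E\|S_{t_0}\|+\sum_t\mathbb E\|b_t\|+\Big(\sum_t\mathbb E\|n_t\|^2\Big)^{1/2}.$$

*Proof.* Telescoping gives
$$\sum_t\mathbb E\,\ell_t(X)=\mathbb E|X^\top S_T|-\mathbb E|X^\top S_{t_0}|-\sum_t\mathbb E\big[\operatorname{sgn}(X^\top S_{t-1})X^\top(\theta_t+b_t)\big].$$
Compare this with (1). The first $t_0$ rounds contribute at most $2Bt_0$, and replacing $U$ by $S$ costs at most $4B$. The remaining differences are bounded using $\mathbb E|X^\top v|\le\|v\|$ and the identity $S_T-\Theta_T=S_{t_0}-\Theta_{t_0}+\sum_tb_t+\sum_tn_t$. ∎

For the Greedy Bandit under balance, Lemma 2 gives $\mathbb E\|S_{t_0}\|\lesssim mt_0$ and $\mathbb E\|n_t\|^2\lesssim dm^2$. Therefore
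$$\Big|2R_T-\sum_t\mathbb E\,\ell_t(X)\Big|\lesssim m\big(\sqrt{dT}+L^2\log(2T)\big).\tag{9}$$

**Lemma 4.** *In a symmetric instance, the sequence $(\pi_t,X_tX_t^\top,X_tY_t)_{t\le T}$ has the same law under the Greedy Bandit as in a trial that assigns arms by independent fair coins.*

*Proof.* The triple $(X_tX_t^\top,X_t\varepsilon_{1,t},X_t\varepsilon_{2,t})$ is independent of $\mathcal H_{t-1}$. Negate $(X_t,\varepsilon_{1,t},\varepsilon_{2,t})$ and flip the tie-breaking coin. This operation preserves their joint law and fixes the triple, but it exchanges the selected arm. Hence $\pi_t$ is uniform given the triple and $\mathcal H_{t-1}$. Finally, $X_tY_t$ is a function of the triple and $\pi_t$. ∎

The following elementary inequality is proved in Appendix A.

**Lemma 5.** *If $(F,G)$ is jointly Gaussian, with arbitrary means and $\operatorname{Var}F=s^2>0$, then $\mathbb E[|G|\,\mathbb I\{|F|\le|G|\}]\lesssim\mathbb E[G^2]/s$.*

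*Proof of Theorem 1(a).* The process $S$ and the events $\mathcal A_t$ are functions of the sequence in Lemma 4. We may therefore compute $\mathbb E\,\ell_t(x)$ in the randomized trial.

Condition on all of its contexts and assignments. This determines $\mathcal A_{t-1}$. On that event, $x^\top S_{t-1}$ and $x^\top(S_t-S_{t-1})$ are jointly Gaussian, and the first has variance
$$\sigma^2(t-1)^2x^\top\big(V_{1,t-1}^{-1}+V_{2,t-1}^{-1}\big)x\ge\sigma^2t\|x\|^2.$$
By (8), Lemma 5 and Lemma 2(c),
$$\mathbb E\big[\ell_t(x)\,\mathbb I_{\mathcal A_{t-1}}\big]\lesssim\frac{m^2\|x\|}{\sigma\sqrt t}.$$
Off $\mathcal A_{t-1}$ we have $\ell_t(X)\le4B$, and this case has probability at most $1/T$. Since $\mathbb E\|X\|\le\sqrt d$, summing over $t$ and applying (9) completes the proof. ∎

**Remark 2 (The noise is needed).** Let $X$ be uniform on $\{\pm1\}$, let the rewards be noiseless, and take $\beta_{1,t}=-\beta_{2,t}=a_t=(-1)^{t-1}$. By Lemma 4 the $J_t$ are independent fair signs. Once both arms have been played, $U_t$ has the sign of
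$$\sum_{s\le t}a_s-\frac1t\Big(\sum_{s\le t}J_sa_s\Big)\Big(\sum_{s\le t}J_s\Big).$$
The subtracted term converges in law to a product $\zeta$ of two independent standard Gaussians. By (1), $R_T/T\to\mathbb P(|\zeta|<1)/2>0$.

### 3.4. Performance of Greedy Bandit without Symmetry

We now characterize the context distributions for which the Greedy Bandit has sublinear regret. Covariate diversity is not assumed.

**Theorem 2.**

*(a) If covariate balance holds, then $R_T\le CT^{3/4}$ for every parameter sequence.*

*(b) If it fails, then for every sufficiently large $T$ there is a parameter sequence with at most one change point for which $R_T\ge cT$.*

**Remark 3.** The Greedy-First algorithm of Bastani et al. (2021) does not detect the failure in (b). Its test monitors $\lambda_{\min}(V_{i,t})$, and under covariate diversity their Lemma 4 bounds this eigenvalue regardless of the rewards. With a sufficiently long initial phase, Greedy-First stays greedy with probability arbitrarily close to one. It then inherits the linear regret.

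For part (a), we must bound the time spent near zero without the independence given by Lemma 4. We state the argument in a form that we can reuse in §4.

**Definition 2.** A process satisfying (4) is *regular* if the following hold.

1. $\mathbb E\|S_{t_0}\|\le C\sqrt T$, $\mathbb E\|b_t\|\le C/\sqrt t$ and $\mathbb E\|n_t\|^2\le C$.
2. There are events $\mathcal G_t\in\mathcal H_{t-1}$ with $\mathbb P(\mathcal G_t^c)\le C/t$ on which $\mathbb E[n_tn_t^\top\mid\mathcal H_{t-1}]\succeq cI$ and $\mathbb E[\|n_t\|^4\mid\mathcal H_{t-1}]\le C$.

The second inequality in the next lemma is a discrete relative of Krylov's occupation estimate (Krylov 1980).

**Lemma 6.** *Let $S$ be regular, let $\|x\|=1$, and put $Q_t=\sup_y\mathbb P(\mathcal G_t,\ |x^\top S_{t-1}-y|\le1)$. Then*
$$\sum_t\mathbb E\,\ell_t(x)\le C\Big(\sqrt T+\sum_tQ_t\Big)\qquad\text{and}\qquad\sum_tQ_t^2\le C\sqrt T.$$
*In particular, $\sum_t\mathbb E\,\ell_t(x)\le CT^{3/4}$.*

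*Proof.* Let $s_t=x^\top S_t$ and $a_t=x^\top(\theta_t+n_t)$. The middle expression in (8) is 2-Lipschitz in $a$, so
$$\ell_t(x)\le2\|b_t\|+2|a_t|\,\mathbb I\{|s_{t-1}|\le|a_t|\}.$$
By Cauchy–Schwarz, the event $\mathcal G_t^c$ contributes at most $C/\sqrt t$ to the expectation of the last term. On $\mathcal G_t$, the fourth-moment bound shows that its conditional expectation is at most $C(1+|s_{t-1}|)^{-3}$. Splitting the range of $s_{t-1}$ into unit intervals proves the first inequality.

For the second, take an independent run with the same parameters, marked by primes, and set $w_t=s_t-s_t'$. The drift $\theta_t$ cancels in this difference, so $\mathbb E|w_T|\le C\sqrt T$. Let $\mathbb E_{t-1}$ denote expectation given both histories. By Jensen's inequality,
$$\mathbb E_{t-1}|w_t|\ge\mathbb E_{t-1}|w_{t-1}+x^\top n_t|-\|b_t\|-\|b_t'\|.$$
The first term on the right is always at least $|w_{t-1}|$.

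By Hölder's inequality there is a constant $\rho\in(0,1)$ such that $\mathbb E_{t-1}|x^\top n_t|\ge3\rho$ on $\mathcal G_t$. On the event $\mathcal G_t\cap\{|w_{t-1}|\le\rho\}$, the first term is therefore at least $2\rho\ge|w_{t-1}|+\rho$.

Some interval $\mathcal I$ of length $\rho$ satisfies $\mathbb P(\mathcal G_t,\ s_{t-1}\in\mathcal I)\ge cQ_t$. By independence of the runs, the event above has probability at least $cQ_t^2$. Summing over $t$,
$$c\sum_tQ_t^2\le\mathbb E|w_T|+2\sum_t\mathbb E\|b_t\|\le C\sqrt T.$$
The last claim follows from $\sum_tQ_t\le(T\sum_tQ_t^2)^{1/2}$. ∎

*Proof of Theorem 2(a).* Take $\mathcal G_t=\mathcal A_{t-1}\cap\{e_{t-1}\le1\}$. Lemma 2 gives the first condition of Definition 2 and the bound on $\mathbb P(\mathcal G_t^c)$. On $\mathcal G_t$, formula (7) gives a bounded conditional fourth moment. For a unit vector $x$, the reward noise alone contributes conditional variance at least
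$$\sigma^2\sum_i\mathbb E\big[4\gamma_t^2I_{i,t}(x^\top P_{i,t-1}X_t)^2\mid\mathcal H_{t-1}\big]\ge c.$$
Thus $S$ is regular. Since $\ell_t$ is positively homogeneous and $X$ is bounded, Lemma 6 and (9) give the result. ∎

*Proof of Theorem 1(b).* We sharpen the bound on $Q_t$. By Lemma 4, the summands in (5) are independent across rounds. They have bounded fourth moments. Each coordinate of a summand has variance at least $c$, and so does each summand of $x^\top(Z_{1,t}-Z_{2,t})$.

The Berry–Esseen theorem and Pinelis's inequality show that $\|Z_{i,t}\|$ and $\|D_{i,t}\|_F$ are at most $C\sqrt{t\log(2T)}$, except with probability $C/\sqrt t$. When these bounds and $\mathcal A_t$ hold, (3) gives
$$\|S_t-\Theta_t-(Z_{1,t}-Z_{2,t})\|\le\frac2t\sum_i\|D_{i,t}\|_F\|Z_{i,t}\|\le C\log(2T).$$
Applying the Berry–Esseen theorem to $x^\top(Z_{1,t}-Z_{2,t})$ now yields $Q_{t+1}\le C\log(2T)/\sqrt t$. The result follows from Lemma 6 and (9). ∎

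*Proof of Theorem 2(b).* The idea is to reverse the optimal policy at the moment when a baseline common to both arms disappears. An algorithm with small regret must reverse its policy too. Without balance, the two estimates then forget the baseline at different speeds.

Call $u$ *generic* if $X^\top u\ne0$ almost surely on $\{X\ne0\}$. By Fubini's theorem, almost every $u$ is generic. Take $u_0$ with $H(u_0)\ne0$. For almost every $w$, the vectors $u_0\pm w/k$ are generic for all $k\ge1$. By dominated convergence, $H(u_0+w/k)+H(u_0-w/k)\to2H(u_0)$. Hence there is a generic $u$ with $H(u)\ne0$.

Let $v$ be an eigenvector of $H(u)$ with eigenvalue $h\in[-1,1]\setminus\{0\}$, scaled so that $|X^\top v|\le B/2$. Replacing $v$ by $-v$ if necessary, we can find $\epsilon>0$ such that
$$E=\{x:\ \|x\|^2\le L,\ \ h\,x^\top v\operatorname{sgn}(x^\top u)>\epsilon\}$$
has positive probability. Fix $\rho>0$ with $\rho\sqrt L\|u\|\le\min\{\epsilon/4,B\}$.

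Let $R_T^\circ$ be the supremum of $R_T$ over sequences with at most one change point. Suppose that $R_T^\circ=o(T)$ along a subsequence, to which we restrict from now on. Choose $\eta_T\to0$ with $R_T^\circ=o(\eta_TT)$, and put $n=\lfloor T/2\rfloor$. Consider
$$(\beta_{1,t},\beta_{2,t})=\begin{cases}(v+\eta_Tu,\ v),&t\le n,\\(-\rho u,\ 0),&t>n.\end{cases}$$
Say that round $t$ is a *mistake* if $J_tX_t^\top\theta_t<0$, and let $r_t=\mathbb E[|X_t^\top u|\,\mathbb I\{\text{mistake in round }t\}]$.

If we replace the second phase by zero parameters, the regret is $\eta_T\sum_{t\le n}r_t$. For the sequence as displayed, it is at least $\rho\sum_{t>n}r_t-C\eta_TT$. Both quantities are at most $R_T^\circ$, so
$$\sum_{t\le T}r_t=o(T).\tag{10}$$
For every $a>0$,
$$\mathbb E\big[\|X_t\|^2\,\mathbb I\{\text{mistake in round }t\}\big]\le\mathbb E\big[\|X\|^2\,\mathbb I\{|X^\top u|\le a\}\big]+Lr_t/a.$$
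The first term tends to zero with $a$, because $u$ is generic. Mistakes therefore change the sums $V_{i,t}$ and $\sum_{s\le t}I_{i,s}X_sX_s^\top\beta_{i,s}$ by $o(T)$ in probability. The noise sums are $O(\sqrt T)$ in probability.

Write $G_i=G_i(u)$ and fix $s\in[1/2,1)$. By the law of large numbers, at time $t=\lfloor(1+s)n\rfloor$ the difference $\hat\beta_{1,t}-\hat\beta_{2,t}$ converges in probability to
$$(G_1+sG_2)^{-1}(G_1v-s\rho G_2u)-(G_2+sG_1)^{-1}G_2v=\kappa(s)\,hv+z.$$
Here $\|z\|\le\rho\|u\|$ and
$$\kappa(s)=\frac{4s}{(1+h+s(1-h))(1-h+s(1+h))}\ge\frac12 .$$
The inverses exist because $G_1+G_2=I$.

With probability tending to one, the next decision is therefore $\operatorname{sgn}(x^\top u)$ for every $x\in E$. In the second phase this is a mistake, so
$$\liminf r_{\lfloor(1+s)n\rfloor+1}\ge\mathbb E\big[|X^\top u|\,\mathbb I\{X\in E\}\big]>0.$$
Integrating over $s$ and applying Fatou's lemma contradicts (10). ∎

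One might suspect that the gap between $\sqrt T$ and $T^{3/4}$ comes only from the proof. The next theorem shows that symmetry cannot be replaced by balance in Theorem 1.

**Theorem 3.** *Let the contexts follow the balanced distribution (2), with Gaussian noise and any $\sigma,B>0$. There is $\eta>0$ such that, for every sufficiently large $T$, some parameter sequence gives $R_T\ge T^{1/2+\eta}$.*

**Proof Strategy.** The proof is in Appendix B. Balance controls the mean of the increments of $U_t$, but their variance can still depend on the sign of $U_t$. A brief period of unequal variances creates a bump in the distribution of $U_t$. The location of the bump can be computed in advance, so the drift can keep it over zero. This increases the time spent near zero by a constant factor. Nesting the construction over order $\log T$ time scales gains a power of $T$, and (9) converts that gain into regret.

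### 3.5. Trends Shared by Both Arms

In a clinical trial it is often the baseline that drifts, while the treatment effect stays fixed. Balance then preserves the logarithmic regret of the stationary problem.

**Proposition 1.** *Suppose that covariate balance holds and that $\theta_t=\theta$ for all $t$. Suppose also that $\mathbb P(0<|X^\top\theta|\le a)\le C_0a$ for all $a>0$. Then $R_T\le C(1+C_0)\log(2T)$.*

*Proof.* Let $a=\sqrt L\,\|U_t/t-\theta\|$. A mistake in round $t+1$ requires $0<|X_{t+1}^\top\theta|\le a$. The conditional expected regret of that round is therefore at most $C_0a^2$. Since $\|U_t/t-\theta\|\le2e_t$, Lemma 2(a) gives
$$R_T\le2B(t_0+1)+CC_0\sum_{t\le T}1/t.\qquad∎$$

## 4. Reweighted Greedy Algorithm

### 4.1. Algorithm

The failure in Theorem 2(b) arises because least squares weights each period by the information collected in it. We can remove this dependence without changing the greedy decision rule. The update below is an empirical version of the estimator of Neu and Olkhovskaya (2020), used here without their exploration or exponential weights.

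**Reweighted Greedy** takes the input $\lambda_0$ and starts from $U_0=0$. In round $t$:

1. Play arm 1 if $X_t^\top U_{t-1}>0$ and arm 2 if $X_t^\top U_{t-1}<0$, breaking ties with a fair coin.
2. For $t\ge2$, compute
$$\hat G_t=\frac1{2(t-1)}\sum_{s<t}X_sX_s^\top\big(1+J_t\operatorname{sgn}(X_s^\top U_{t-1})\big).$$
For $t=1$, set $\hat G_1=0$.
3. If $\lambda_{\min}(\hat G_t)\ge\lambda_0/4$, set $U_t=U_{t-1}+J_t\hat G_t^{-1}X_tY_t$. Otherwise set $U_t=U_{t-1}$.

Here $U_t/t$ estimates the average treatment effect $\Theta_t/t$, and every individual receives the arm favored by this estimate.

### 4.2. Regret Analysis of Reweighted Greedy

**Theorem 4.** *Under covariate diversity with constant $\lambda_0$, Reweighted Greedy satisfies $R_T\le CT^{3/4}$ for every parameter sequence. If $\theta_t$ is constant and satisfies the margin condition of Proposition 1, then $R_T\le C(1+C_0)\log(2T)$. Here $C$ may also depend on $\lambda_0$.*

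*Proof.* We work in the original coordinates, in which Lemma 3 holds with constants that depend on $\Sigma$. Take $S=U$ and $t_0=0$. Diversity gives $G_i(u)\succeq(\lambda_0/2)I$ for all $i$ and $u$.

Let $\hat G_{i,t}(u)$ be the empirical version of $G_i(u)$ based on $X_1,\dots,X_{t-1}$, so that $\hat G_t=\hat G_{\pi_t,t}(U_{t-1})$. Put
$$\Delta_t=\sup_{i,u}\|\hat G_{i,t}(u)-G_i(u)\|.$$
For a bounded VC class of functions, the supremum of the error of an $n$-sample mean has second moment $O(1/n)$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Apply this to the products of $x_jx_k$ with indicators of half-spaces. It gives $\mathbb E\Delta_t^2\le C/t$.

Let $\mathcal G_t=\{\Delta_t\le\lambda_0/4\}\in\mathcal H_{t-1}$, so that $\mathbb P(\mathcal G_t^c)\le C/t$. On $\mathcal G_t$ the test in step 3 succeeds for either arm. With all matrices evaluated at $U_{t-1}$,
$$\theta_t+b_t=\hat G_{1,t}^{-1}G_1\beta_{1,t}-\hat G_{2,t}^{-1}G_2\beta_{2,t},$$
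$$\mathbb E[n_tn_t^\top\mid\mathcal H_{t-1}]\succeq\sigma^2\sum_i\hat G_{i,t}^{-1}G_i\hat G_{i,t}^{-1}\succeq cI.$$
The test also ensures that the increments always have bounded conditional fourth moments. Hence $\|b_t\|\le C\Delta_t$ both on and off $\mathcal G_t$, and $S$ is regular. Lemmas 3 and 6 give the first claim.

By Minkowski's inequality and orthogonality, $\mathbb E\|U_t-\Theta_t\|^2\le Ct$. The argument of Proposition 1 then gives the second claim. ∎

## 5. Conclusions and Discussions

Random contexts and noisy rewards can replace both the exploration and the randomization used in adversarial bandits. With two arms, symmetric contexts and Gaussian noise, least squares followed by the greedy decision attains the minimax rate against arbitrary drift. The same algorithm keeps logarithmic regret when the treatment effect is stable and has a margin. The exact requirement for sublinear worst-case regret is covariate balance. When only covariate diversity holds, a change of estimator suffices.

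Our results concern two arms and parameter sequences fixed in advance. The latter restriction is necessary, since an adversary who observes $U_{t-1}$ can point $\theta_t$ in the opposite direction. We have not determined the worst-case exponent under balance. For the distribution (2), we know only that it is larger than $1/2$ and at most $3/4$. We also leave open whether some exploration-free algorithm attains regret $O(\sqrt T)$ under covariate diversity alone.

## Appendix A. Auxiliary Results

*Proof of Lemma 1.* We have $H(u)=\int ww^\top\operatorname{sgn}(w^\top u)\,d\nu(w)$, which vanishes if $\nu$ is symmetric.

Conversely, if $H\equiv0$, taking traces gives $\int\operatorname{sgn}(w^\top u)\,d\nu(w)=0$ for all $u$. Square this identity and average over a standard Gaussian $u$ to get
$$\iint\arcsin(w^\top w')\,d\nu(w)\,d\nu(w')=0.$$
The Taylor series of $\arcsin$ converges uniformly on $[-1,1]$ and has a positive coefficient for each odd power $k$. Moreover,
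$$\iint(w^\top w')^k\,d\nu(w)\,d\nu(w')=\Big\|\int w^{\otimes k}\,d\nu(w)\Big\|^2\ge0.$$
So all odd moments of $\nu$ vanish. Thus $\nu$ and its reflection have the same moments, and they coincide. ∎

*Proof of Lemma 5.* Write $F=\mu+sZ$ and $G=\rho Z+G'$, where $Z$ is standard Gaussian and $G'$ is independent of $Z$. Then $\mathbb EG^2=\rho^2+\mathbb EG'^2$.

If $|\rho|>s/4$, then $\mathbb E|G|\le(\mathbb EG^2)^{1/2}\le4\,\mathbb EG^2/s$. Otherwise, use
$$|G|\,\mathbb I\{|F|\le|G|\}\le2|G'|\,\mathbb I\{|F|\le2|G'|\}+2|\rho Z|\,\mathbb I\{|F|\le2|\rho Z|\}.$$
The density of $F$ is at most $1/s$, so the first term has expectation at most $8\,\mathbb EG'^2/s$.

Let $a=2|\rho|/s\le1/2$ and $z=|\mu|/s$. The second event forces $|Z|\in[z/(1+a),\,z/(1-a)]$. Since $y^2e^{-y^2/2}$ is bounded, the expectation of $|Z|$ on this interval is $\lesssim\log\frac{1+a}{1-a}\lesssim a$. The second term therefore has expectation $\lesssim\rho^2/s$. ∎

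## Appendix B. Proof of Theorem 3

We construct a random parameter sequence, independent of the contexts and the noise, for which the average regret is large. Some realization of it then proves the theorem.

### B.1. An Idealized Chain

Rescale (2) so that $\mathbb EX^2=1$. Then $X^2\in\{5/8,5/2\}$, and the moments $m_\pm=\mathbb E[X^4\,\mathbb I\{\pm X>0\}]$ satisfy $m_+>m_-$. Let $\alpha=B/3$. Multiplying all rewards by a constant, we may assume $4\sigma^2+2\alpha^2(m_++m_-)=1$. Put $\delta=2\alpha^2(m_+-m_-)>0$.

An *instruction* $(a,\omega)\in[-\alpha,\alpha]\times\{-1,0,1\}$ generates the parameters of one round as follows. Start from $(\beta_1,\beta_2)=(a/2,-a/2)$. Select arm 1 with probability $(1+\omega)/2$ and arm 2 otherwise. Add $\pm\alpha$, with a fair random sign, to the parameter of the selected arm. The resulting parameters satisfy Assumption 1.

We first study the following simplification of (7):
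$$W_t=W_{t-1}+2J_tX_tY_t,$$
where $J_t$ is the sign of $X_tW_{t-1}$, with ties broken at random. Under the instruction $(a,\omega)$, the increment has conditional mean $a$, bounded conditional fourth moment, and conditional variance
$$1+\delta\omega\operatorname{sgn}(W_{t-1})+a^2\operatorname{Var}(X^2).\tag{11}$$

A *move by $y$ in $h$ rounds* consists of $h$ instructions $(y/h,0)$. When $\omega=0$, the increment is $aX_t^2$ plus a centered term, and the joint law of $X_t^2$ and this term does not depend on $a$ or $W_{t-1}$. A move therefore displaces the chain by $y\mu+\xi$, where $(\mu,\xi)$ is independent of $y$ and of the starting point, and
$$\mu\in[5/8,5/2],\qquad\mathbb E(\mu-1)^2\le C/h,\qquad\mathbb E\xi^2=h.\tag{12}$$

Given constants $\Gamma$, $K$ and $N$, a *program* $\mathcal P$ of length $\tau$ is a random list of $\tau$ instructions such that

- $\sum_{t\le\tau}a_t=0$, and every partial sum is at most $\Gamma\sqrt\tau$ in absolute value;
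- $|a_t|\le N^{-1/4}$ and $\mathbb E\omega_t=0$ for every $t$.

A *visit* is a round that starts with the chain in $[-1,1]$. Let $g_{\mathcal P}(x)$ be the expected number of visits during $\mathcal P$ when the chain starts from $x$. Define
$$\operatorname{eff}(\mathcal P)=\frac1\tau\int_{|x|\le K\sqrt\tau}g_{\mathcal P}(x)\,dx.$$

### B.2. Amplification

**Lemma 7.** *The constants $\Gamma,K,N$ and a number $\kappa>1$ can be chosen with the following property. For every program $\mathcal P$ of length $\tau\ge N^4$, there is a program $\mathcal P'$ of length $\tau'\in[N\tau,4N\tau]$ with $\operatorname{eff}(\mathcal P')\ge\kappa\operatorname{eff}(\mathcal P)$.*

*Proof.* **Step 1: a test function.** Let $p_r$ be the centered Gaussian density of variance $r$. For $s>0$ and a smooth probability density $\psi$, put
$$\psi_r(x)=\psi\big(x+\sqrt{r+s^2}\big),\qquad f=\int_0^1p_r*\psi_r\,dr.$$
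If $\psi=p_{s^2}$, then $f'(0)=-p_1(1)\log(1+s^{-2})$. Choose $s$ so small that $-\delta f'(0)>3$. Then replace $\psi$ by a smooth, compactly supported density that is close enough in $C^1$ for this inequality to persist. Now $f$ is a Schwartz function with $\int f=1$. Choose $\Gamma$ so that every $\psi_r$ with $0\le r\le1$ is supported in $[-\Gamma/2,\Gamma/2]$.

**Step 2: a period of unequal variances.** Let $\phi\in(0,1)$, $R\ge1/\phi$ and $\chi\in\{\pm1\}$. Start the chain at $\chi Rz$ and apply $\lceil\phi R^2\rceil$ instructions $(0,\chi)$. Write the final position as $\chi R(z+\zeta)$.

We have $\mathbb E\zeta=0$, and $\mathbb E|\zeta|^3\le C\phi^{3/2}$ by Burkholder's inequality. By Doob's inequality, the chain changes sign with probability at most $C\min\{1,\phi/z^2\}$. Hence (11) gives
$$\mathbb E\zeta^2=\phi(1+\delta\operatorname{sgn}z)+O\big(\phi^2+\phi\min\{1,\phi/z^2\}\big).$$
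Set $K=\phi^{-1/4}$. Taylor's formula and the rapid decay of $f$ and $f''$ give
$$\begin{aligned}\int_{-K}^K\mathbb Ef(z+\zeta)\,dz&=1+\frac\phi2\int_{\mathbb R}(1+\delta\operatorname{sgn}z)f''(z)\,dz+O(\phi^{5/4})\\&=1-\phi\delta f'(0)+O(\phi^{5/4}).\end{aligned}$$
Fix $\phi$, and with it $K$, so that for all $R\ge1/\phi$ and both signs $\chi$,
$$\int_{-K}^K\mathbb Ef(z+\zeta)\,dz\ge1+2\phi.\tag{13}$$

**Step 3: the new program.** Let $R=\sqrt{N\tau}$ and $h=\lceil\tau/N\rceil$. The program $\mathcal P'$ draws a fair sign $\chi$ and applies the instructions of Step 2. It then runs cycles $j=0,\dots,N-1$, each with fresh randomness:

1. Draw $y_j$ so that $\chi y_j/R$ has density $\psi_{j/N}$.
2. Move by $-y_j$ in $h$ rounds.
3. Run an independent copy of $\mathcal P$.
4. Move by $y_j$ in $h$ rounds.

The total length is $\tau'=N\tau(1+\phi+O(1/N))$. The partial sums of the $a_t$ are at most $\Gamma R/2+\Gamma\sqrt\tau\le\Gamma\sqrt{\tau'}$ when $N\ge4$. During a move, $|a_t|\le\Gamma R/h\le\Gamma N^{-1/2}$, because $\tau\ge N^4$. Thus $\mathcal P'$ is a program when $N$ is large. Below, $o(1)$ refers to $N\to\infty$, uniformly in $\mathcal P$ and in the starting point.

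**Step 4: the chain between cycles.** Let $w_j$ be the position at the start of cycle $j$, and condition on $\chi$ and $w_j$. The copy of $\mathcal P$ starts from $x_j=w_j-y_j\mu+\xi$, which has density
$$q_j(x)=\mathbb E\left[\frac1{\mu R}\,\psi_{j/N}\Big(\frac{\chi(w_j+\xi-x)}{\mu R}\Big)\right]\le\frac CR.$$
The functions $\psi_r$ are uniformly Lipschitz and have uniformly bounded supports. By (12),
$$q_j(x)=R^{-1}\big(\psi_{j/N}(\chi w_j/R)+o(1)\big)\qquad\text{for }|x|\le K\sqrt\tau.\tag{14}$$

The drifts in a cycle sum to zero. Hence $w_{j+1}-w_j$ has conditional mean zero and third absolute moment $O(\tau^{3/2})$. By (11), its conditional variance is
$$\tau\big(1+O(N^{-1/2})\big)+\delta\sum_t\mathbb E[\omega_t\operatorname{sgn}W_{t-1}],$$
where the sum runs over the copy of $\mathcal P$.

The instructions of that copy are independent of $x_j$ and satisfy $\mathbb E\omega_t=0$. We may therefore subtract $\operatorname{sgn}x_j$ from $\operatorname{sgn}W_{t-1}$ in the sum. Given $x_j$, the chain changes sign during the copy with probability at most $C\min\{1,\tau/x_j^2\}$, by Doob's inequality and the bound on the partial sums. Since $q_j\le C/R$, the sum is $O(\tau^{3/2}/R)=O(\tau N^{-1/2})$.

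The increments of $\chi w_j/R$ thus have conditional mean zero, variance $1/N+O(N^{-3/2})$, and third absolute moment $O(N^{-3/2})$. Replacing them one at a time by Gaussians, as in Lindeberg's proof of the central limit theorem, gives
$$\mathbb E\big[\psi_{j/N}(\chi w_j/R)\mid\chi,w_0\big]=(p_{j/N}*\psi_{j/N})(\chi w_0/R)+o(1).\tag{15}$$

**Step 5: counting visits.** Count only the visits during the copies of $\mathcal P$. By (14), (15) and a Riemann sum over $j$,
$$g_{\mathcal P'}(x)\ge\frac{N\tau\operatorname{eff}(\mathcal P)}R\big(\mathbb E_xf(\chi w_0/R)-o(1)\big),$$
where $\mathbb E_x$ refers to the chain started from $x$. Integrate over $|x|\le KR$, which is contained in $|x|\le K\sqrt{\tau'}$, and use (13):
$$\operatorname{eff}(\mathcal P')\ge\frac{1+2\phi-o(1)}{1+\phi+o(1)}\operatorname{eff}(\mathcal P).$$
For large $N$ the ratio is at least some $\kappa>1$. ∎

The program made of $N^4$ instructions $(0,0)$ has positive efficiency. Iterating Lemma 7 gives programs whose successive lengths differ by a factor of at most $4N$, and which satisfy
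$$\operatorname{eff}(\mathcal P)\ge c\,\tau^{\eta_0},\qquad\eta_0=\frac{\log\kappa}{\log(4N)}>0.\tag{16}$$

### B.3. Transfer to the Greedy Bandit

Let $\Lambda=\log T$, $M=\Lambda\sqrt T$ and $h=\lceil2M/\alpha\rceil$. Choose a program $\mathcal P$ satisfying (16) with $\sqrt T\le\tau\le4N\sqrt T$.

Use the instruction $(0,0)$ for the first $\lceil T/2\rceil$ rounds. Then run as many independent *blocks* as fit, and fill any remaining rounds with $(0,0)$. A block draws $y$ uniformly from $[-2M,2M]$, moves by $-y$ in $h$ rounds, runs $\mathcal P$, and moves by $y$ in $h$ rounds. There are at least $c\sqrt T/\Lambda$ blocks.

*Comparison with the idealized chain.* Apply Azuma's inequality for subgaussian martingale differences to the random terms $\pm\alpha$. Apply it also, given the parameters, to $D_{i,t}$ and to (5). With probability $1-O(T^{-2})$, all these sums are $O(\sqrt{T\log T})$ at all times. The accumulated drift $\sum a_t$ is at most $2M$ in absolute value and vanishes between blocks. By (3), for large $T$ we then have
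$$|\hat\beta_{i,t}|+|D_{i,t}|/t\le C\Lambda/\sqrt T\qquad(i=1,2)\tag{17}$$
for all $t\ge T/2$, and $|U_t|\le M$ at the start of every block.

Let $\tilde U$ follow the Greedy Bandit until (17) first fails, and the idealized transition afterwards. It coincides with $U$ with probability $1-O(T^{-2})$.

Suppose that (17) holds at time $t-1$. Given the past, the parameters, $X_t$ and $J_t$, the increment (7) and the idealized increment $2J_tX_tY_t$ are both Gaussian. Their standard deviations are bounded away from zero, and their means and standard deviations differ by $O(\Lambda/\sqrt T)$. Their Kullback–Leibler divergence is thus $O(\Lambda^2/T)$.

A block has $O(M)$ rounds. Condition on the preceding history and on $y$. By the chain rule and Pinsker's inequality, the path of $\tilde U$ during the block is within total variation distance
$$C\Lambda^{3/2}T^{-1/4}\tag{18}$$
of the idealized path from the same starting point.

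*Visits in one block.* Suppose that the block starts from $w$ with $|w|\le M$. In the idealized chain, $\mathcal P$ starts from $x=w-y\mu+\xi$. By (12), the event $|\xi|+M|\mu-1|\le C\sqrt M$ has probability at least $1/2$. On this event, every $x$ with $|x|\le K\sqrt\tau$ is attained by some $y$ in
$$\mathcal I=[w-C'\sqrt M,\ w+C'\sqrt M]\subset[-2M,2M],$$
for a suitable constant $C'$. Change variables from $y$ to $x$ and use $\mu\le5/2$. The integral over $y\in\mathcal I$ of the expected number of idealized visits during $\mathcal P$ is then at least $\tau\operatorname{eff}(\mathcal P)/5$.

There are at most $\tau$ visits during $\mathcal P$. Applying (18) only for $y\in\mathcal I$, we find that the expected number of visits of $\tilde U$ in the block is at least
$$\frac1{4M}\Big(\frac{\tau\operatorname{eff}(\mathcal P)}5-C|\mathcal I|\,\tau\Lambda^{3/2}T^{-1/4}\Big)\ge\frac\tau{4M}\Big(\frac{\operatorname{eff}(\mathcal P)}5-C\Lambda^2\Big)\ge\frac{cT^{\eta_0/2}}\Lambda$$
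for large $T$.

*From visits to regret.* Sum over the blocks. The exceptional events above, together with $\mathcal A_T^c$, have probability $O(1/T)$ and remove only $O(1)$ visits in expectation. Hence the expected number of rounds $t>T/2$ in which $|U_{t-1}|\le1$, the event $\mathcal A_{t-1}$ holds, and (17) holds at time $t-1$ is at least $cT^{(1+\eta_0)/2}/\Lambda^2$.

In each such round, the increment (7) is conditionally Gaussian with bounded mean and with variance bounded above and below. With probability at least $c$, it crosses zero and ends at distance at least one from it. The conditional expectation of $\ell_t(X)$ is therefore at least $c$.

Apply (9) to each realization of the parameters and average. The average regret is at least
$$cT^{(1+\eta_0)/2}/\log^2T-C\sqrt T .$$
This proves the theorem for any $\eta\in(0,\eta_0/2)$. ∎
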